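\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\BM}{\mathrm{BM}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A Density Theorem for Frame Independent Sampling]{Frame Independent Sampling and a Density between Beurling and Beurling--Malliavin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of bandwidth $b$ is sampled on a real sequence $\Lambda$ and is to be approximated by a function of bandwidth $a\leq b$. We determine, up to borderline cases, when a quasi-optimal reconstruction exists. No separation and no frame condition is assumed. For all but countably many $b$, the critical value of $a$ is a new density $D_b(\Lambda)$. If $b$ exceeds the Beurling--Malliavin density, then $D_b(\Lambda)$ lies between the lower Beurling density and the Beurling--Malliavin density, and it can differ from both. Its limit as $b\to\infty$ has an elementary formula. This limit is the critical length of an interval from which every square integrable function can be continued to an element of the closed span of the corresponding exponentials in $L^2_{\loc}(\RR)$. We also prove a necessary condition of Landau type for measurable spectra and complex $\Lambda$.
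\end{abstract}
\maketitle

\section{Introduction}

Suppose that an element of a Hilbert space $H$ is known through its scalar products with vectors that span a closed subspace $U$, and that it is to be approximated from a second closed subspace $G$. Berger and Gr\"ochenig \cite{BG} proposed the oblique projection $\mathcal P_{G P_U(G)^\perp}$ for this task and called it frame independent sampling. They proved that its quasi-optimality constant $1/\cos(\varphi_{GU})$ is the smallest possible. Their results rest on the hypothesis $\cos(\varphi_{GU})>0$.

We ask when this hypothesis holds for irregular sampling of bandlimited functions. Thus $H$ consists of the functions of bandwidth $b$, the space $G$ consists of those of bandwidth $a$, and $U$ is spanned by the reproducing kernels at the points of a sequence $\Lambda$. After a Fourier transform, this is the reconstruction of a function on an interval from nonuniform Fourier samples. The angle depends only on the two spaces, so the kernels need not form a frame for $U$.

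An example shows why the usual densities do not answer the question. Let $f$ have bandwidth $b$, let $|f|\leq1$ on $\RR$, and let $f$ have a zero of order $m$ at the origin. Bernstein's inequality gives $|f(x)|\leq(\pi b|x|)^m/m!$, which is exponentially small in $m$ for $|x|\leq m/(3\pi b)$. Hence a cluster of samples controls $f$ on a long interval that may contain no other sample. The length of this interval depends on $b$. A long interval with too few samples is therefore harmless when a surplus of samples elsewhere shields it. The right density should count only the intervals that are not shielded.

We define such a density $D_b(\Lambda)$ and prove in Theorem \ref{main} that it is the critical value of $a$, except possibly at the jumps of the monotone function $b\mapsto D_b(\Lambda)$. Theorem \ref{limit} treats all $b$ at once by a purely geometric condition. Both are derived from Theorem \ref{general}, which allows complex points and other spectra.

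Two classical theories border on this problem. Stable sampling on separated sets is governed by the lower Beurling density \cite{Beu,Lan}; see \cite{OS} for the borderline case and \cite{AGR} for finitely many Fourier samples. Completeness, which means $U=H$, is governed by the Beurling--Malliavin density \cite{BM}. When the kernels form a frame for $U$, the angle condition is equivalent to stable sampling of $G$ \cite[Lemma 2.6]{BGM}. We have not found the general case in the literature. Shielding by points of high multiplicity also occurs in the Fock space \cite{BHKM}.

The tools have a long history. Weak limits of translates are due to Beurling \cite{Beu}, and limits of dilates of subharmonic functions to Azarin \cite{Az}. Extremal potentials and their dual description were used for multiplier and completeness problems by Koosis \cite{Ko83} and by Khabibullin and his coauthors \cite{KTK}. For H\"ormander's estimate in sampling theory see \cite{BO}. We use the Beurling--Malliavin theorem in Sections \ref{large} and \ref{comparison} and do not reprove it.

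\section{Quasi-optimality and density}

We write $z=x+iy$, $J_b=[-b/2,b/2]$ and $\sinc z=\sin(\pi z)/(\pi z)$. For a bounded measurable set $S\subset\RR$, let $PW(S)$ be the space of entire functions
\[
 f(z)=\int_S\hat f(t)e^{2\pi itz}\,dt,\qquad \hat f\in L^2(S),
\]
with the norm $\|\cdot\|$ of $L^2(\RR)$.

Throughout, $\Lambda$ is a sequence in $\CC$ without finite accumulation point, and $\nu$ is its counting measure. A point $\lambda$ that is repeated $m$ times stands for the samples $f(\lambda),\dots,f^{(m-1)}(\lambda)$. Let $S\subset J_b$ have positive measure, and put
\[
 H=PW(J_b),\quad G=PW(S),\quad Z_b=\{f\in H: f\text{ vanishes on }\Lambda\},
\]
where multiplicities are counted. The sampling space is $U=Z_b^\perp$, and so
\begin{equation}\label{cos}
 \cos(\varphi_{GU})=\inf_{g\in G,\ \|g\|=1}\|P_Ug\|=\inf_{g\in G,\ \|g\|=1}\dist(g,Z_b).
\end{equation}

\begin{defi}
The sequence $\Lambda$ is $(S,b)$-admissible if $\cos(\varphi_{GU})>0$.
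\end{defi}

A mapping $F:H\to G$ that depends only on the samples is \textit{quasi-optimal} \cite{AHP} if $\|f-F(f)\|\leq\mu\|f-P_Gf\|$ for some $\mu<\infty$ and all $f\in H$. Such a mapping vanishes on $Z_b$, so its existence implies admissibility. Conversely, for admissible $\Lambda$ the projection $\mathcal P_{G P_U(G)^\perp}$ exists and is quasi-optimal \cite[Theorems 2.7 and 3.6]{BG}.

Now let $\Lambda$ be real. For a bounded open set $\Omega\subset\RR$, let $g_\Omega(z,t)$ be the Green function of the domain $(\CC\setminus\RR)\cup\Omega$. It has the singularity $-\log|z-t|$, and we extend it by zero.

\begin{defi}
The excess of $\Lambda$ over the level $b$ is
\begin{equation}\label{excess}
 w_b(x)=\sup_\Omega\Big(\sum_{\lambda\in\Lambda}g_\Omega(x,\lambda)-b\int_\Omega g_\Omega(x,t)\,dt\Big)\in[0,\infty],\qquad x\in\RR .
\end{equation}
A sequence of intervals $I_n$ is $b$-exposed if $|I_n|\to\infty$ and $|I_n|^{-2}\int_{I_n}w_b\,dx\to0$. We set
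\[
 D_b(\Lambda)=\inf\Big\{\liminf_{n\to\infty}\frac{\nu(I_n)}{|I_n|}:\ (I_n)\text{ is $b$-exposed}\Big\},\qquad\inf\emptyset=\infty .
\]
\end{defi}

Without the condition on $w_b$, this would be the lower Beurling density $D^-(\Lambda)$. Both $w_b$ and $D_b$ are nonincreasing in $b$. We denote the one-sided limits by $D_{b+}\leq D_b\leq D_{b-}$. They coincide for all but countably many $b$.

\begin{thm}\label{main}
Let $\Lambda$ be real and $0<a\leq b$.
\begin{enumerate}
\item If $a<D_{b+}(\Lambda)$, then $\Lambda$ is $(J_a,b)$-admissible.
\item If $a>D_{b-}(\Lambda)$, then $\Lambda$ is not $(J_a,b)$-admissible.
\end{enumerate}
\end{thm}

As $b\to\infty$, the Green functions disappear from the criterion. For $I=[x-R,x+R]$ let
\[
 \kappa(I)=\inf\Big(c+\int_\RR\frac{|N(t)-ct|}{R^2+(t-x)^2}\,dt\Big),
\]
where the infimum is over all $c\geq0$ and all nondecreasing $N$ with $dN\geq\nu$. Put
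\[
 D_\infty(\Lambda)=\inf\Big\{\liminf_{n\to\infty}\frac{\nu(I_n)}{|I_n|}:\ |I_n|\to\infty,\ \sup_n\kappa(I_n)<\infty\Big\}.
\]
Let $\mathcal E(\Lambda)$ be the closed span in $L^2_{\loc}(\RR)$ of the functions $t^ke^{-2\pi i\lambda t}$, where $\lambda\in\Lambda$ and $k\geq 0$ is less than the multiplicity of $\lambda$. If $\mathcal E(\Lambda)$ is a proper subspace, its elements are mean periodic functions \cite{Kah}.

\begin{thm}\label{limit}
Let $\Lambda$ be real. Then $\lim_{b\to\infty}D_b(\Lambda)=D_\infty(\Lambda)$, and the following holds.
\begin{enumerate}
\item If $S$ is a compact interval with $|S|<D_\infty(\Lambda)$, then $\Lambda$ is $(S,b)$-admissible whenever $S\subset J_b$, and every function in $L^2(S)$ is the restriction of a function in $\mathcal E(\Lambda)$.
\item If $S$ is bounded and measurable with $|S|>D_\infty(\Lambda)$, then $\Lambda$ is not $(S,b)$-admissible for large $b$, and some function in $L^2(S)$ is not such a restriction.
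\end{enumerate}
\end{thm}

For the general statement, let $\Lambda$ be complex. Subharmonic functions are defined on $\CC$ and are not identically $-\infty$, unless we say otherwise. The Riesz measure of $v$ is $\sigma_v=\Delta v/(2\pi)$. For a positive measure $\rho$ let
\[
 \F_b(\rho)=\{v\text{ subharmonic}:\ v(z)\leq\pi b|y|,\ \sigma_v\geq\rho\}.
\]
We write $\F_b=\F_b(\nu)$ and call $u_b=\sup\F_b$ the \textit{extremal function}. If $\F_b=\emptyset$, then $u_b\equiv-\infty$. For $\xi\in\RR$ and $R>0$ we define the dilates
\[
 v^{\xi,R}(z)=R^{-1}v(\xi+Rz),\qquad\rho^{\xi,R}(A)=R^{-1}\rho(\xi+RA).
\]
For a compact interval $B$, possibly a point, let $h_B(z)=\max_{t\in B}(-2\pi ty)$. Its Riesz measure is $|B|\,dx$, where $dx$ is Lebesgue measure on the real axis. In particular $h_{J_b}=\pi b|y|$.

\begin{defi}
A pair $(d,B)$ is a local type of $\Lambda$ at level $b$ if there are $x_n\in\RR$ and $R_n\to\infty$ such that
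\[
 u_b^{x_n,R_n}\to h_B\ \text{ in }L^1_{\loc}(\CC),\qquad\nu^{x_n,R_n}\to d\cdot dx\ \text{ vaguely on }\CC .
\]
The set of local types is denoted by $\T_b$.
\end{defi}

Every local type satisfies $B\subset J_b$ and $d\leq|B|$.

\begin{thm}\label{general}
Let $\Lambda\subset\CC$ and $S\subset J_b$.
\begin{enumerate}
\item If $S$ is measurable and $\Lambda$ is $(S,b)$-admissible, then
\[
 d\geq|S\cap B|\qquad\text{for all }(d,B)\in\T_b .
\]
\item Let $S$ be a compact interval. Assume that there is $\eps>0$ such that, for every $(d,B)\in\T_{b+\eps}$, the set $(S+J_\eps)\cap B$ is empty or has length less than $d$. Then $\Lambda$ is $(S,b)$-admissible.
\end{enumerate}
\end{thm}

Here $d$ is the density of the nearby samples, and $B$ is the part of the band that the distant samples leave undetermined. Theorem \ref{general} says that Landau's condition must hold on this part, and that for intervals a slightly stronger condition suffices.

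No density can decide the case of equality. For $a=1$ and $b=2$, the set $\ZZ$ is admissible by Shannon's theorem. The set $\ZZ\setminus\{0\}$ is not, since $\sinc\in G\cap Z_b$.

\section{Existence of the extremal function}

Let $\DD(z,r)$ be the closed disc. We write $M_rv(z)$ and $A_rv(z)$ for the means of $v$ over its boundary and over the disc. Jensen's formula reads
\begin{equation}\label{jensen}
 M_rv(z)-v(z)=\int_0^r\sigma_v(\DD(z,t))\,\frac{dt}t .
\end{equation}
For a compact interval $K$ and $f\in PW(K)$, we recall the estimates
\begin{equation}\label{pw}
 |f(z)|\leq\|f\|_\infty e^{h_K(z)},\qquad\|f\|_\infty^2\leq|K|\,\|f\|^2,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm on $\RR$.

We quote three known results. The first two are \cite[Theorem 4.1.9]{Ho1} and a form of the theorem of Cartwright and Levinson \cite[Section 16.1]{Ho1}. The third is \cite[Theorems 4.4.2 and 4.4.4]{Ho2}.

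\begin{lem}\label{compact}
Let $v_n$ be subharmonic and locally uniformly bounded above. Then either $v_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\loc}(\CC)$ to a subharmonic function. If $v_n\to v$ in $L^1_{\loc}(\CC)$ with $v$ subharmonic, then $\sigma_{v_n}\to\sigma_v$ vaguely, and $\limsup_n\sup_Kv_n\leq\sup_Kv$ for every compact set $K$.
\end{lem}

\begin{lem}\label{cartwright}
Let $K_0$ be a compact interval, and let $F\not\equiv0$ be entire with $|F|\leq e^{h_{K_0}}$. Then there is a compact interval $K\subset K_0$ such that $(\log|F|)^{0,R}\to h_K$ in $L^1_{\loc}(\CC)$ as $R\to\infty$.
\end{lem}

\begin{lem}\label{dbar}
Let $v$ be subharmonic. If $\int_\CC|\psi|^2e^{-2v}<\infty$, then $\bar\partial\phi=\psi$ has a solution with
\[
 \int_\CC|\phi|^2e^{-2v}(1+|z|^2)^{-2}\leq\int_\CC|\psi|^2e^{-2v}.
\]
Moreover, there is an entire $f\not\equiv0$ with $\int_\CC|f|^2e^{-2v}(1+|z|^2)^{-3}<\infty$.
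\end{lem}

If $\sigma_v\geq\nu$, then $e^{-2v}\geq c|z-\lambda|^{-2m}$ near a point $\lambda$ of multiplicity $m$. Hence an entire function $f$ vanishes on $\Lambda$ whenever $|f|^2e^{-2v}$ is locally integrable. For $v\in\F_b$, the function $f$ of Lemma \ref{dbar} is $O((1+|z|)^3e^{\pi b|y|})$, and we may multiply it by $\sinc(\eps z/4)^4$. Thus
\begin{equation}\label{nonempty}
 Z_b\neq\{0\}\ \Longrightarrow\ \F_b\neq\emptyset\ \Longrightarrow\ Z_{b+\eps}\neq\{0\}\ \text{ for all }\eps>0 .
\end{equation}

We fix an entire function $E$ whose zero sequence is $\Lambda$.

\begin{lem}\label{extremal}
Let $\F_b\neq\emptyset$. Then $u_b\in\F_b$, and $u_b=s+\log|E|$ with a subharmonic function $s$. With $\tau=\sigma_s=\sigma_{u_b}-\nu$ we have
\begin{equation}\label{reg}
 M_rs(z)-s(z)=\int_0^r\tau(\DD(z,t))\,\frac{dt}t\leq2br,\qquad z\in\CC,\ r>0 .
\end{equation}
If $\Lambda$ is real, then $u_b(\bar z)=u_b(z)$ and $\tau\leq b\,1_{\{u_b=0\}}\,dx$. In particular, $u_b$ is then harmonic in $\CC\setminus\RR$ and continuous in $\CC\setminus\Lambda$.
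\end{lem}

\begin{proof}
The functions $v-\log|E|$ with $v\in\F_b$ are exactly the subharmonic minorants of $Q=\pi b|y|-\log|E|$. The maximum principle, applied to circles that avoid $\Lambda$, shows that they are locally uniformly bounded above. So their regularized supremum $s$ is subharmonic. The inequality $s+\log|E|\leq\pi b|y|$ holds almost everywhere, hence everywhere. Therefore $s$ is the largest subharmonic minorant of $Q$, and $u_b=s+\log|E|\in\F_b$.

The function $M_rs$ is subharmonic, and
\[
 M_rs+\log|E|\leq M_ru_b\leq\pi b|y|+2br .
\]
By maximality $M_rs-2br\leq s$. This is \eqref{reg}.

Let $\Lambda$ be real. The symmetry of $u_b$ is clear. On a disc that does not meet $\RR$, the function $Q$ is harmonic, so the Poisson modification of $s$ in this disc stays below $Q$. If $x\in\RR$ and $u_b(x)<0$, then $\sup s<\inf Q$ on a small disc about $x$, by semicontinuity, and the modification again stays below $Q$. By maximality, $s$ is harmonic in all these discs. Thus $\tau$ is carried by $\{x\in\RR:u_b(x)=0\}$. By \eqref{reg}, $\tau(\DD(z,r/e))\leq2br$, so $\tau$ has a bounded density with respect to $dx$. Letting $r\to0$ in \eqref{reg} at a Lebesgue point shows that this density is at most $b$. The logarithmic potential of a bounded density on an interval is continuous, so $s$ is continuous.
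\end{proof}

The next lemma is an instance of the duality between subharmonic envelopes and Jensen measures. We include its proof.

\begin{lem}\label{green}
If $\Lambda$ is real, then $w_b=-u_b$ on $\RR$.
\end{lem}

\begin{proof}
Let $\Omega\subset\RR$ be bounded, open and nonempty, and let $v\in\F_b$. On $O=(\CC\setminus\RR)\cup\Omega$ consider
\[
 W(z)=v(z)-\pi b|y|+\sum_{\lambda\in\Lambda\cap\Omega}g_\Omega(z,\lambda)-b\int_\Omega g_\Omega(z,t)\,dt .
\]
This function extends subharmonically across $\Lambda\cap\Omega$, and its Riesz measure in $O$ is $\sigma_v-\nu$. Comparison with an interval containing $\overline\Omega$ gives $g_\Omega(z,t)\leq\log^+(1/|z-t|)+C$. Therefore the last two terms are bounded away from $\Lambda\cap\Omega$ and tend to $0$ at every regular boundary point. The extended maximum principle \cite[Theorem 3.6.9]{Ran} yields $W\leq0$. Hence $w_b\leq-u_b$.

For the converse, suppose first that $\Lambda$ has $m$ points, $1\leq m<\infty$. Using the principal root, let
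\[
 \omega(z)=\re\sqrt{1-z^2}+\log\Big|\frac z{1+\sqrt{1-z^2}}\Big| .
\]
This function is subharmonic, with Riesz measure $\delta_0+\pi^{-1}\sqrt{1-x^{-2}}\,1_{\{|x|>1\}}\,dx$. It is negative on $(-1,1)$ and zero on the rest of $\RR$. The difference $\omega-|y|$ is bounded outside every neighbourhood of $0$, and hence is nonpositive. So $\sum_\lambda\omega(\pi b(z-\lambda)/m)$ belongs to $\F_b$. It follows that the open set $\Omega=\{x\in\RR:u_b(x)<0\}$ is bounded, and that $u_b-\pi b|y|$ is bounded away from $\Lambda$. Take this $\Omega$ and $v=u_b$. By Lemma \ref{extremal}, $W$ is bounded and harmonic and tends to $0$ at all regular boundary points. Thus $W=0$, and $w_b=-u_b$. The case of an empty $\Lambda$ is trivial.

For infinite $\Lambda$, the extremal functions of $\Lambda\cap[-k,k]$ decrease as $k\to\infty$. Their limit is at least $u_b$, and it is either $-\infty$ or an element of $\F_b$. So it equals $u_b$. Since \eqref{excess} increases with $\Lambda$, we obtain $w_b\geq-u_b$.
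\end{proof}

\section{Limits of dilates and local types}

We call $(V,\rho)$ a \textit{limit pair} at level $b$ if $V$ is subharmonic and there are $x_n\in\RR$ and $R_n\to\infty$ such that $u_b^{x_n,R_n}\to V$ in $L^1_{\loc}(\CC)$ and $\nu^{x_n,R_n}\to\rho$ vaguely. Then $V\leq\pi b|y|$ and $\rho\leq\sigma_V$. By Lemma \ref{compact}, every sequence $(x_n,R_n)$ with $R_n\to\infty$ has a subsequence that produces a limit pair, unless $u_b^{x_n,R_n}\to-\infty$ locally uniformly. The set of limit pairs is invariant under $(V,\rho)\mapsto(V^{\xi,r},\rho^{\xi,r})$, and a diagonal argument shows that it is closed. We write $\rho'$ for the density of the part of $\rho$ that is absolutely continuous with respect to $dx$.

\begin{lem}\label{tangent}
Let $(V,\rho)$ be a limit pair at level $b$. For almost every $\xi\in\RR$ with $V(\xi)=0$ there is a local type $(\rho'(\xi),B)\in\T_b$ such that $V^{\xi,r}\to h_B$ along some sequence $r\to0$.
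\end{lem}

\begin{proof}
By the differentiation theorem for Radon measures, for almost every $\xi\in\RR$ we have
\[
 \rho^{\xi,r}\to\rho'(\xi)\,dx,\qquad\sigma_V^{\xi,r}\to\sigma_V'(\xi)\,dx\qquad(r\to0)
\]
vaguely on $\CC$. Indeed, the singular parts give mass $o(r)$ to $\DD(\xi,r)$. If also $V(\xi)=0$, then $V^{\xi,r}(0)=0$. By Lemma \ref{compact}, a subsequence converges to a subharmonic $W\leq\pi b|y|$ with $W(0)=0$. The function $W-\pi\sigma_V'(\xi)|y|$ is harmonic, is at most $\pi b|y|$, and vanishes at $0$. So it is a multiple of $y$, and $W=h_B$ for some $B$. Since the set of limit pairs is closed, $(\rho'(\xi),B)\in\T_b$.
\end{proof}

\begin{lem}\label{produce}
\begin{enumerate}
\item Let $v_n\in\F_b$, $R_n\to\infty$ and $v_n^{x_n,R_n}\to h_K$ in $L^1_{\loc}(\CC)$. Then there is $(d,B)\in\T_b$ with $d\leq|K|$ and $K\subset B$.
\item If $(d,B)\in\T_b$ and $\eps>0$, then there is $(d,B_1)\in\T_{b+\eps}$ with $B+J_\eps\subset B_1$.
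\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $u_b\geq v_n$ and $\nu\leq\sigma_{v_n}$. So a subsequence produces a limit pair with $V\geq h_K$ and $\rho\leq|K|\,dx$. Then $V=0$ on $\RR$ and $V^{\xi,r}\geq h_K$ for all $\xi$ and $r$. Now apply Lemma \ref{tangent}.

(2) Since $u_{b+\eps}\geq u_b+\pi\eps|y|$, there is a limit pair $(V,d\cdot dx)$ at level $b+\eps$ with $V\geq h_{B+J_\eps}$. Apply Lemma \ref{tangent} again.
\end{proof}

\begin{lem}\label{density}
Let $\Lambda$ be real.
\begin{enumerate}
\item If $R_n\to\infty$ and $u_b^{x_n,R_n}\to\pi\beta|y|$ in $L^1_{\loc}(\CC)$, then the sequence of intervals $I_n=[x_n-R_n,x_n+R_n]$ is $b$-exposed.
\item Every local type has the form $(d,J_\beta)$, and
\[
 D_b(\Lambda)=\inf\{d:(d,B)\in\T_b\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $v_n=u_b^{x_n,R_n}$. By Lemma \ref{green}, the sequence $(I_n)$ is $b$-exposed if and only if $\int_{-1}^1|v_n|\,dx\to0$.

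(1) The subharmonic function $v_n-\pi by$ is nonpositive for $y\geq0$. So it lies below the Poisson integral of its values on $\RR$:
\[
 \frac1\pi\int_\RR\frac{y\,|v_n(t)|}{(x-t)^2+y^2}\,dt\leq\pi by-v_n(x+iy).
\]
We fix $0<y\leq1$ and integrate over $|x|\leq2$. The functions $v_n$ are harmonic off $\RR$, so they converge locally uniformly there. We obtain $\limsup_n\frac12\int_{-1}^1|v_n|\,dx\leq4\pi by$. Now let $y\to0$.

(2) The first assertion follows from the symmetry of $u_b$. If $(x_n,R_n)$ produces the type $(d,B)$, then $\nu(I_n)/|I_n|\to d$, and (1) gives $D_b\leq d$.

Conversely, let $(I_n)$ be $b$-exposed with $\nu(I_n)/|I_n|\to d_0<\infty$. Along a subsequence, $v_n\to0$ almost everywhere on $[-1,1]$, and we obtain a limit pair $(V,\rho)$. By Lemma \ref{compact}, $V=0$ almost everywhere on $[-1,1]$. Since $\int_{-1}^1\rho'\,dx\leq2d_0$, Lemma \ref{tangent} gives a type with $d\leq d_0$.
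\end{proof}

\section{Proofs}

\textbf{Proof of Theorem \ref{general} (1).}
Let $(x_n,R_n)$ produce a type $(d,B)\in\T_b$ with $d<|S\cap B|$. We show that $\Lambda$ is not admissible. We write $R=R_n$ and $u=u_b$, and all limits refer to $n\to\infty$. The steps are as follows.
\begin{enumerate}
\item[(a)] We construct a function $g$ close to $G$ that vanishes on the nearby part of $\Lambda$.
\item[(b)] We compare $\log|g|$ with $u$.
\item[(c)] We correct $g$ by a small amount so that it vanishes on all of $\Lambda$.
\end{enumerate}

(a) Write $B=B'+J_\eps$ with $\eps>0$ so small that $S'=S\cap B'$ satisfies $|S'|>d$. Choose $M>0$ with $(M+8)d<M|S'|$. Put
\[
 L=MR,\qquad m=\lfloor\eps R\rfloor,\qquad\Psi(z)=\sinc(z/R)^m .
\]
Then $\Psi\in PW(J_\eps)$, $\|\Psi\|^2\geq1/\eps$ by \eqref{pw}, and
\begin{equation}\label{Psi}
 |\Psi(z)|\leq\Big(\frac R{\pi|z|}\Big)^me^{\pi\eps|y|}.
\end{equation}
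The ratio $m/R$ is bounded, and high powers of $\sinc$ concentrate at the origin, where $\sinc'$ vanishes. Hence $\|\Psi'\|/\|\Psi\|\to0$, and the probability densities $|\hat\Psi|^2/\|\Psi\|^2$ form an approximate identity. By the continuity of translation in $L^1$, there are $\delta_n\downarrow0$ such that the sets
\[
 S_n=\Big\{t\in S':\int_{\RR\setminus S}|\hat\Psi(\alpha-t)|^2\,d\alpha\leq\delta_n\|\Psi\|^2\Big\}
\]
satisfy $|S_n|\to|S'|$.

Some coset of $L^{-1}\ZZ$ meets $S_n$ in a set $T$ with at least $L|S_n|$ elements. The disc $\DD(x_n,L/2+4R)$ contains $((M+8)d+o(1))R$ points of $\Lambda$, which is less than $\#T$ for large $n$. So there is a function
\[
 q(z)=\sum_{t\in T}c_te^{2\pi itz},\qquad\sum_{t\in T}|c_t|^2=1,
\]
that vanishes on the part of $\Lambda$ in this disc. Since $\#T\leq bL+1$,
\begin{equation}\label{q}
 \log|q|\leq h_{B'}+o(R)\qquad\text{on }\CC .
\end{equation}

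Let $g_\xi=q\,\Psi(\cdot-\xi)$. By orthogonality, the mean of $|\hat g_\xi(\alpha)|^2$ over $|\xi-x_n|\leq L/2$ is $\sum_t|c_t|^2|\hat\Psi(\alpha-t)|^2$. Thus the mean of $\|g_\xi\|^2-\dist(g_\xi,G)^2/(2\delta_n)$ is at least $\|\Psi\|^2/2$. For some such $\xi$, the function $g=g_\xi\in PW(B)$ therefore satisfies
\begin{equation}\label{g}
 \|g\|^2\geq\frac1{2\eps},\qquad\dist(g,G)^2\leq2\delta_n\|g\|^2 .
\end{equation}
The limits $h_B$ and $d\cdot dx$ are invariant under real translations, and $|\xi-x_n|\leq MR/2$. So we may replace $x_n$ by $\xi$. After a translation, $\xi=0$. Then $q$ vanishes on $\Lambda\cap\DD(0,4R)$.

(b) Fix $0<\gamma<1$, and let $r=\gamma R$ and $|z|\leq3R$. The function $\log|q/E|$ is subharmonic for $|z|<4R$, and $s\geq A_rs-2br$ by \eqref{reg}. Hence, off $\Lambda$,
\[
 \log|q|-u=\log|q/E|-s\leq A_r\log|q|-A_ru+2br .
\]
By \eqref{q}, $A_r\log|q|\leq h_{B'}+2br+o(R)$. Since $u^{0,R}\to h_B$ in $L^1_{\loc}(\CC)$, we also have
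\[
 A_ru\geq A_rh_B-o(R)\geq h_B-o(R)
\]
uniformly for $|z|\leq3R$. Now $h_B=h_{B'}+\pi\eps|y|$, and $\gamma$ is arbitrary. So $\log|q|-u\leq-\pi\eps|y|+o(R)$ on this disc. In particular $|g|e^{-u}$ is bounded there. By \eqref{Psi}, for large $n$,
\begin{equation}\label{annulus}
 |g|e^{-u}\leq(2\pi)^{-m}e^{o(R)}\leq e^{-\eps R}\qquad\text{for }2R\leq|z|\leq3R .
\end{equation}

(c) We first compensate for the factor $(1+|z|^2)^{-2}$ in Lemma \ref{dbar}. The measures $\tau^{0,R}$ tend to $(|B|-d)\,dx\neq0$. So for large $n$ there is a positive measure $\tau_0\leq\tau$ of mass $2$ in $\DD(0,R)$. Let $\ell(z)=\int\log|z-\zeta|\,d\tau_0(\zeta)$. Then $\ell\geq-2b$ by \eqref{reg} with $r=1$, and $e^\ell\geq|z|^2/4$ for $|z|\geq2R$. Consequently
\begin{equation}\label{ell}
 e^{\ell}\geq cR^{-2}(1+|z|^2)\ \text{ on }\CC,\qquad e^\ell\leq16R^2\ \text{ on }\DD(0,3R).
\end{equation}
The function $v=u-\ell$ is subharmonic, and $\sigma_v\geq\nu$.

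Let $0\leq\chi\leq1$ be smooth, equal to $1$ on $\DD(0,2R)$ and supported in $\DD(0,3R)$, with $|\bar\partial\chi|\leq C/R$. By Lemma \ref{dbar}, \eqref{annulus} and \eqref{ell}, the equation $\bar\partial\phi=g\,\bar\partial\chi$ has a solution with
\[
 \int_\CC|\phi|^2e^{-2\pi b|y|}\leq CR^4\int_\CC\frac{|\phi|^2e^{-2v}}{(1+|z|^2)^2}\leq CR^8e^{-2\eps R}.
\]
The function $f=\chi g-\phi$ is entire. It vanishes on $\Lambda$, because $|f|^2e^{-2v}$ is locally integrable. By \eqref{Psi} and \eqref{q},
\[
 \int_{|z|\geq2R}|g|^2e^{-2\pi b|y|}\leq(2\pi)^{-2m}e^{o(R)} .
\]
Since $f-g=-\phi-(1-\chi)g$, we conclude that $\int_\CC|f-g|^2e^{-2\pi b|y|}\to0$. The sub-mean value inequality on unit discs and the Paley--Wiener theorem show that $f-g\in PW(J_b)$ and $\|f-g\|\to0$.

Thus $f\in Z_b$. By \eqref{g}, $\dist(P_Gg,Z_b)=o(\|P_Gg\|)$, and \eqref{cos} gives $\cos(\varphi_{GU})=0$. \qed

\medskip
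\textbf{Proof of Theorem \ref{general} (2).}
Suppose that $\Lambda$ is not admissible. Then there are $g_n\in G$ and $f_n\in Z_b$ with $\|g_n\|=1$ and $\|f_n-g_n\|\leq1/n$. We first pass to the supremum norm. Let $\psi_\xi(z)=\sinc(\eps(z-\xi))$. By \eqref{pw},
\[
 \int_\RR\|\psi_\xi(f_n-g_n)\|_\infty^2\,d\xi\leq\frac{b+\eps}{\eps n^2}=\frac{b+\eps}{\eps n^2}\int_\RR|g_n(\xi)|^2\,d\xi .
\]
Since $|g_n(\xi)|\leq\|\psi_\xi g_n\|_\infty$, some $\xi$ satisfies $\|\psi_\xi(f_n-g_n)\|_\infty\leq Cn^{-1}\|\psi_\xi g_n\|_\infty$. For large $n$ we divide $\psi_\xi f_n$ and $\psi_\xi g_n$ by $\|\psi_\xi f_n\|_\infty$. This gives $F_n\in Z_{b+\eps}$, $\widetilde F_n\in PW(S+J_\eps)$ and $x_n\in\RR$ with
\[
 \|F_n\|_\infty=|F_n(x_n)|=1,\qquad\|F_n-\widetilde F_n\|_\infty\to0 .
\]

By \eqref{pw} and Montel's theorem, a subsequence of $F_n(x_n+\cdot)$ converges locally uniformly to an entire function $F$, and $\widetilde F_n(x_n+\cdot)$ has the same limit. So $|F(0)|=1$ and $|F|\leq e^{h_{S+J_\eps}}$. By Lemma \ref{cartwright}, $(\log|F|)^{0,R}\to h_K$ for a compact interval $K\subset S+J_\eps$. For fixed $R$ we have $(\log|F_n|)^{x_n,R}\to(\log|F|)^{0,R}$ in $L^1_{\loc}(\CC)$. Therefore
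\[
 (\log|F_n|)^{x_n,R_n}\to h_K
\]
if $R_n\to\infty$ slowly enough. As $\log|F_n|\in\F_{b+\eps}$, Lemma \ref{produce} (1) yields $(d,B)\in\T_{b+\eps}$ with $d\leq|K|$ and $K\subset(S+J_\eps)\cap B$. This contradicts the assumption. \qed

\medskip
\textbf{Proof of Theorem \ref{main}.}
(1) Choose $\eps>0$ with $a+\eps<D_{b+\eps}$. By Lemma \ref{density}, every $(d,B)\in\T_{b+\eps}$ has $d>|J_a+J_\eps|$. So Theorem \ref{general} (2) applies.

(2) By Lemma \ref{density}, there are $\eps>0$ and $(d,J_\beta)\in\T_{b-\eps}$ with $d<a$. Recall that $d\leq\beta$. Lemma \ref{produce} (2) gives $(d,B)\in\T_b$ with $B\supset J_{\beta+\eps}$. Then $|J_a\cap B|\geq\min(a,\beta+\eps)>d$, and Theorem \ref{general} (1) shows that $\Lambda$ is not admissible. \qed

\section{A geometric definition of the limit density}\label{large}

From now on $\Lambda$ is real. Its Beurling--Malliavin density $D_{\BM}(\Lambda)$ is the infimum of all $c\geq0$ for which there is a nondecreasing $N$ with
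\[
 dN\geq\nu,\qquad\int_\RR\frac{|N(t)-ct|}{1+t^2}\,dt<\infty .
\]
We use the theorem of Beurling and Malliavin \cite{BM}; see also \cite[Chapters IX and X]{Ko92}.

\begin{thm}\label{bm}
If $b<D_{\BM}(\Lambda)$, then $Z_b=\{0\}$. If $b>D_{\BM}(\Lambda)$, then $Z_b\neq\{0\}$.
\end{thm}

We need a version for measures that is uniform in the position and the scale. The first step shows that a bounded change of the counting function costs very little.

\begin{lem}\label{transfer}
Let $\rho_1,\rho_2$ be positive Radon measures on $\RR$ with $|\rho_1(I)-\rho_2(I)|\leq C_0$ for all bounded intervals $I$. For $v_1\in\F_b(\rho_1)$ and $\eps>0$ there is $v_2\in\F_{b+\eps}(\rho_2)$ with
\[
 v_2(z)\geq v_1(z)+\pi\eps|y|-C\log(2+|z|)\qquad\text{for }|y|\geq2 .
\]
The constant $C$ depends only on $C_0$, $b$ and $\eps$.
\end{lem}

\begin{proof}
Let $\theta$ be a primitive of $\rho_1-\rho_2$ with $|\theta|\leq C_0$, and put
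\[
 P(z)=\int_\RR\re\Big(\frac1{z-t}-\frac1{i-t}\Big)\theta(t)\,dt,\qquad y\neq0 .
\]
Splitting the integral at $|t|=2|z|+2$ gives $|P(z)|\leq C\log(2+|z|)+C\log^+(1/|y|)$. Moreover $\Delta P=2\pi(\rho_1-\rho_2)$. Choose subharmonic $W_1,W_2$ with Riesz measures $\rho_1,\rho_2$ and with $W_1-W_2=P$ off $\RR$. The function $v=A_1(v_1-W_1)+W_2$ is subharmonic, $\sigma_v\geq\rho_2$, and
\[
 v\leq A_1v_1-A_1P\leq\pi b|y|+C_1\log(2+|z|).
\]
For $|y|\geq2$ we have $v=A_1v_1-P\geq v_1-P$. Now take $v_2=v+C_1\log|\sinc(\eps z/C_1)|-C_2$ with $C_2$ large enough.
\end{proof}

For a positive Radon measure $\rho$ on $\RR$ we define
\begin{align*}
 p(\rho)&=\inf\{b>0:\ v(i)\geq0\text{ for some }v\in\F_b(\rho)\},\\
 \kappa(\rho)&=\inf\Big\{c+\int_\RR\frac{|N(t)-ct|}{1+t^2}\,dt:\ c\geq0,\ dN\geq\rho\Big\}.
\end{align*}
A change of variables shows that $\kappa([\xi-R,\xi+R])=\kappa(\nu^{\xi,R})$.

\begin{lem}\label{gauge}
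For a sequence of positive Radon measures $\rho_n$ on $\RR$, we have $\sup_np(\rho_n)<\infty$ if and only if $\sup_n\kappa(\rho_n)<\infty$.
\end{lem}

\begin{proof}
We first show that $p(\rho)$ and $\kappa(\rho)$ are finite simultaneously. Note that $p(\rho)<\infty$ as soon as some $\F_b(\rho)$ is nonempty: take the Poisson modification of an element in $\DD(i,1/2)$ and add a multiple of $|y|$. The integer part of a primitive of $\rho$ is the counting function of a real sequence, whose counting measure we call $\rho_0$. The primitives of $\rho$ and $\rho_0$ differ by at most $1$. Hence
\[
 \kappa(\rho)<\infty\iff\kappa(\rho_0)<\infty\iff p(\rho_0)<\infty\iff p(\rho)<\infty .
\]
The second equivalence follows from Theorem \ref{bm} and \eqref{nonempty}, and the third from Lemma \ref{transfer}.

Both functionals are monotone and positively homogeneous. Moreover, if one of them is less than $t$ on every $\rho_n$, $n\geq1$, then $\rho=\sum_n2^{-n}\rho_n$ is a Radon measure on which it is finite. For $\kappa$, use $\sum_n2^{-n}N_n$ and $\sum_n2^{-n}c_n$. For $p$, take $v_n\in\F_t(\rho_n)$ with $v_n(i)\geq0$. Then the functions $\sum_{n\leq k}2^{-n}v_n+2^{-k}\pi t|y|$ decrease to some $v\in\F_t(\rho)$ with $v(i)\geq0$.

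Suppose that one functional is bounded on $(\rho_n)$ and the other is not. After passing to a subsequence, the second is at least $4^n$ on $\rho_n$. Then the first is finite on $\sum_n2^{-n}\rho_n$ and the second is infinite, which is impossible.
\end{proof}

\textbf{Proof of Theorem \ref{limit}.}
Let $(x_n,R_n)$ produce a type $(d,J_\beta)\in\T_b$. Then $u_b^{x_n,R_n}(i)\to\pi\beta\geq0$, so $p(\nu^{x_n,R_n})\leq b+1$ for large $n$. By Lemma \ref{gauge}, $D_\infty\leq d$. Thus $D_\infty\leq D_b$ for every $b$.

Conversely, let $I_n=[x_n-R_n,x_n+R_n]$ satisfy $R_n\to\infty$, $\sup_n\kappa(I_n)<\infty$ and $\nu(I_n)/|I_n|\to d_0<\infty$. By Lemma \ref{gauge}, there is an integer $t$ with $u_t^{x_n,R_n}(i)\geq0$ for all $n$. Along a diagonal subsequence we obtain limit pairs $(V_b,\rho)$ at all integer levels $b\geq t$, and
\[
 V_t+\pi(b-t)|y|\leq V_b\leq\pi b|y| .
\]
So $V_b/b\to\pi|y|$ in $L^1_{\loc}(\CC)$ as $b\to\infty$. The measures $\tau_b=\sigma_{V_b}-\rho$ therefore satisfy $\tau_b/b\to dx$.

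By Lemma \ref{extremal}, $\tau_b\leq b\,dx$. If $V_b<0$ on a compact real interval, then by Lemma \ref{compact} also $u_b^{x_n,R_n}<0$ there for large $n$. By Lemma \ref{extremal} again, $\tau_b$ vanishes in the interior of that interval. Hence the set $X_b=\{x\in[-1,1]:V_b(x)=0\}$ satisfies
\[
 |X_b|\geq\tau_b([-1,1])/b\to2 .
\]
Lemmas \ref{tangent} and \ref{density} give $\rho'\geq D_b$ almost everywhere on $X_b$. Thus $D_b|X_b|\leq2d_0$, and $\lim_{b\to\infty}D_b\leq d_0$. This proves the formula for the limit.

(1) Choose $\eps>0$ with $|S|+\eps<D_\infty\leq D_{b+\eps}$. Lemma \ref{density} and Theorem \ref{general} (2) show that $\Lambda$ is admissible. So $P_U|_G$ is bounded below, and its adjoint $P_G|_U$ has a right inverse of norm $\mu_b=1/\cos(\varphi_{GU})$. After a Fourier transform, $U$ is the closed span of the exponentials in $L^2(J_b)$, and $P_G$ is the restriction to $S$. Hence for $r\in L^2(S)$ and $\delta>0$ there is a finite linear combination $e$ of the exponentials with
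\[
 \|r-e\|_{L^2(S)}\leq\delta,\qquad\|e\|_{L^2(J_b)}\leq\mu_b\|r\|_{L^2(S)}+\delta .
\]
Let $r_1\in L^2(S)$, and let $b_k\uparrow\infty$ with $S\subset J_{b_1}$. Choose $e_k$ for $r=r_k$, $b=b_k$ and $\delta=2^{-k}/\mu_{b_{k+1}}$, and put $r_{k+1}=r_k-e_k$. Then $\|e_k\|_{L^2(J_{b_k})}\leq3\cdot2^{-k}$ for $k\geq2$. So $\sum_ke_k$ converges in $L^2_{\loc}(\RR)$, and it equals $r_1$ on $S$.

(2) There are $b_0$ and $(d,J_\beta)\in\T_{b_0}$ with $d<|S|$. If $b$ is so large that $S\subset J_{b-b_0}$, then Lemma \ref{produce} (2) gives $(d,B)\in\T_b$ with $S\subset B$. By Theorem \ref{general} (1), $\Lambda$ is not $(S,b)$-admissible. Then $P_G|_U$ is not onto $G$. Its range contains, after a Fourier transform, all restrictions of functions in $\mathcal E(\Lambda)$ to $S$. \qed

\section{Comparison with stable sampling and completeness}\label{comparison}

We now locate $D_b$ among the classical densities. The upper Beurling density is $D^+(\Lambda)=\limsup_{|I|\to\infty}\nu(I)/|I|$.

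\begin{thm}\label{compare}
Let $\Lambda$ be real.
\begin{enumerate}
\item If $b<D_{\BM}(\Lambda)$, then $D_b(\Lambda)=\infty$.
\item If $b>D_{\BM}(\Lambda)$, then $D^-(\Lambda)\leq D_b(\Lambda)\leq D_{\BM}(\Lambda)$.
\item If $b>D^+(\Lambda)$, then $D_b(\Lambda)=D^-(\Lambda)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By Theorem \ref{bm} and \eqref{nonempty}, $\F_b=\emptyset$. So $w_b\equiv\infty$.

(2) The first inequality holds by definition. For $D_{\BM}<c<b$ there is $f\in Z_c$ with $\|f\|_\infty=1$. Lemmas \ref{cartwright} and \ref{produce} (1), applied to $\log|f|\in\F_b$, give a type with $d\leq c$.

(3) There are $c<b$ and $C_0$ with $\nu(I)\leq c|I|+C_0$ for all intervals $I$. Let $n$ be a primitive of $\nu$, and put $N(t)=n(t)+\sup_{t'\leq t}(ct'-n(t'))$. Then $dN\geq\nu$ and $0\leq N(t)-ct\leq C_0$. We apply Lemma \ref{transfer} to $\rho_1=c\,dx$, $v_1=\pi c|y|$ and the translates of $dN$. This gives
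\begin{equation}\label{flat}
 u_b(\xi+z)\geq\pi b|y|-C\log(2+|z|),\qquad\xi\in\RR,\ |y|\geq2,
\end{equation}
where $C$ depends only on $b$, $c$ and $C_0$. By Lemma \ref{density} (1), every sequence of intervals with $|I_n|\to\infty$ is $b$-exposed.
\end{proof}

In the range $b>D_{\BM}$, the function $b\mapsto D_b$ is thus nonincreasing and bounded by $D_{\BM}$. With the normalization $D_{\BM}=1$, and away from the jumps, there is no other restriction. In particular, the critical bandwidth cannot be described by a single number attached to $\Lambda$.

\begin{thm}\label{realize}
Let $\Phi:(1,\infty)\to[0,1]$ be nonincreasing. There is a sequence $\Lambda$ of distinct real points with $D_{\BM}(\Lambda)=1$ and
\[
 \Phi(b+)\leq D_b(\Lambda)\leq\Phi(b-)\qquad\text{for all }b>1 .
\]
If $\Phi$ is constant on some half-line $(b_0,\infty)$, then $\Lambda$ can be chosen separated.
\end{thm}

\begin{proof}
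Choose $1<b_k\leq k+1$ so that every rational number greater than $1$ occurs infinitely often. In the second case we use only the rational numbers in $(1,b_0+1)$. Put
\[
 x_k=8^k,\qquad L_k=[x_k-k,x_k+k],\qquad K_k=[x_k-k^2,x_k+k^2].
\]
Let $\theta=\Phi(b_k)$ on $L_k$, let $\theta=b_k$ on $K_k\setminus L_k$, and let $\theta=1$ elsewhere. Let $\Lambda$ have the counting function $n(t)=\lfloor\int_0^t\theta\rfloor$. Then $|\nu(I)-\int_I\theta|\leq1$ for all intervals $I$, and $\Lambda$ is separated if $\theta$ is bounded. Since $n(t)-t=O(\log^4(2+|t|))$, we have $D_{\BM}=1$.

For the lower bound, let $(I_n)$ be $b$-exposed with $\nu(I_n)/|I_n|\to d<1$. Then a fixed proportion of $I_n$ lies in $\bigcup_kL_k$. These intervals are exponentially far apart. So for large $n$, the interval $I_n$ meets exactly one $L_k$, where $k=k_n\to\infty$ and $|I_n|=O(k)$. It follows that $d\geq\limsup_n\Phi(b_{k_n})$.

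Suppose that $b_{k_n}\geq b+\eps$ for infinitely many $n$. For large such $n$ and $x\in I_n$, we apply \eqref{jensen} with $r=k^2/2$ and obtain
\[
 u_b(x)\leq2br-\int_k^r\big((b+\eps)(2t-2k)-1\big)\frac{dt}t=-\eps k^2+O(k\log k).
\]
This is impossible for a $b$-exposed sequence. Hence $\limsup_nb_{k_n}\leq b$, and $d\geq\Phi(b+)$.

For the upper bound, fix $c<c'<b$, where $c$ is one of the values $b_k$, and let $k\to\infty$ through the indices with $b_k=c$. Let $\Lambda''$ be the part of $\Lambda$ in $\bigcup_{j\neq k}K_j$, and let $\Lambda'$ be the rest. The points of $\Lambda'$ are at least $1/c$ apart. So its extremal function $u'$ at level $c'$ satisfies \eqref{flat}, with $c'$ in place of $b$, uniformly in $k$. Put
\[
 v_k(z)=\sum_{\lambda\in\Lambda''}\log\Big|\cos\frac{\pi(z-x_k)}{2(\lambda-x_k)}\Big|,\qquad\eps_k=\sum_{\lambda\in\Lambda''}\frac1{2|\lambda-x_k|}.
\]
Since $\nu(K_j)=O(j^3)$, we have $\eps_k\to0$. Moreover $v_k\leq\pi\eps_k|y|$ and $v_k(x_k)=0$, so $v_k^{x_k,k}\to0$ in $L^1_{\loc}(\CC)$. For large $k$,
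\[
 u_b\geq u'+v_k+\pi(b-c'-\eps_k)|y| .
\]
Therefore $u_b^{x_k,k}\to\pi b|y|$. By Lemma \ref{density} (1), these intervals $L_k$ form a $b$-exposed sequence, and $D_b\leq\Phi(c)$. Taking the infimum over $c$ gives $D_b\leq\Phi(b-)$.
\end{proof}

We close with two examples. First take $\Phi=1$ on $(1,3)$ and $\Phi=0$ on $[3,\infty)$. Theorem \ref{realize} gives a separated set $\Lambda$ with arbitrarily long gaps. Let $b=2$ and $0<a<1$. Then $U\neq H$, and by Theorem \ref{main} frame independent sampling exists and has a finite quasi-optimality constant $\mu$. On the other hand $D^-(\Lambda)=0$, so by \cite{Lan} the samples do not determine the elements of $G$ stably. The stability constant $\eta$ of \cite{BG} is thus infinite for every quasi-optimal reconstruction. For $b=4$, the same samples admit no quasi-optimal reconstruction at all.

Second, take $\Phi(b)=1/b$. For $b>1$, the resulting set is $(J_a,b)$-admissible if $ab<1$ and is not if $ab>1$. With the samples fixed, the critical bandwidth of the reconstruction is inversely proportional to the bandwidth of the signal.

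\end{document}
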